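# A merit function proof of convergence for the nonmonotone variable metric Barzilai-Borwein method

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the convergence theorem of Guo, Xu, Zhu and Zhang for their nonmonotone variable metric Barzilai-Borwein method. The objective is bounded below and is the sum of a function with Lipschitz gradient and a proper closed convex function. The metrics are uniformly bounded and uniformly positive definite, and the step lengths are found by backtracking. We show that a weighted sum of maxima of recent function values decreases at every iteration by at least a fixed multiple of the squared norm of the search direction. It follows that the directions are square summable, the function values converge, and every accumulation point is stationary. The proof needs no induction over the memory of the line search and no continuity of the objective.

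**Keywords:** variable metric; Barzilai-Borwein method; nonmonotone line search; merit function

**Mathematics Subject Classification:** 65K10, 90C30

## 1. Introduction

This paper is concerned with the composite minimization problem

$$\min_{x\in R^n}\ \phi(x)=f(x)+h(x). \tag{1.1}$$

We assume throughout that $f$ is differentiable and $\nabla f$ is Lipschitz continuous with constant $L>0$, that $h:R^n\to(-\infty,+\infty]$ is proper, lower semicontinuous and convex, and that $\phi_*:=\inf\phi>-\infty$. This is the setting of [1], where properness and lower semicontinuity are tacit and the lower bound is introduced during the convergence proof.

Two familiar instances of (1.1) are minimization over a closed convex set and $l_1$-regularized least squares. In both, the Barzilai-Borwein (BB) stepsize [2] is usually paired with the line search of Grippo, Lampariello and Lucidi (GLL) [3], which compares a trial value with the largest of the last $M$ function values. Birgin et al. [4] did this for the first instance and Wright et al. [5] for the second. Huang and Liu [6] and Cheng et al. [7] treated composite problems by searching along a proximal direction. Guo et al. [1] added a variable metric, as in [8], and the reference value of Amini et al. [9]. Their main result [1, Theorem 3.1] states that the search directions tend to zero and the function values converge.

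The difficulty in such results is that the GLL maximum can remain constant for several iterations. The classical proof [3], followed in [1], first treats the steps that lead to a maximizing iterate and then reaches the other steps by backward induction. It passes from close points to close values by uniform continuity of the objective; see Kanzow and Mehlitz [10]. Dai [11] and Azmi and Bernreuther [12] proceed differently. They obtain decrease along a subsequence and fill the gaps with a bound on the growth of the gradient, or of the gradient mapping.

The closest work is that of Jia and Wang [13], who study a proximal gradient method in the Euclidean metric and allow nonconvex $h$ and locally Lipschitz $\nabla f$. In the backward induction, they replace continuity by an upper bound on the increase of the objective in one step. Such a bound is also used in [14]. In [13, Proposition 5.1] they combine it with the acceptance test and deduce sufficient decrease of the GLL maximum over blocks of $M$ iterations. As they point out, no induction is needed for the averaged rule of Zhang and Hager [15], whose reference value decreases at every step. For direct search with a max-type rule, Ding et al. [16] constructed a merit function whose decrease is measured by the squared stepsize.

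Here we show that the method of [1] has a simple merit function which decreases at every step. For a suitable constant $K>1$, it is

$$V_k=\sum_{j=0}^{M-1}K^j\max\{\phi(x_k),\dots,\phi(x_{k-j})\}.$$

The last term is a multiple of the GLL maximum, and the shorter maxima record progress which that term does not yet show. The theorem then follows by telescoping, as it does for a monotone method. The starting inequality (3.4) below is the analogue of the one in [13]. Our contribution is the function $V_k$, which we have not found in the literature, and the proof based on it.

Section 2 recalls the method, and Section 3 contains the complete proof. Section 4 draws consequences for convex $f$, and Section 5 concludes.

We write $\langle x,y\rangle=x^Ty$, $\|x\|^2=x^Tx$ and $\|x\|_D^2=x^TDx$. The symmetric matrices with eigenvalues in $[\mu_{\min},\mu_{\max}]$ form the set $M_{[\mu_{\min},\mu_{\max}]}$. A point $x\in\operatorname{dom}h$ is stationary if $-\nabla f(x)\in\partial h(x)$, or equivalently if $\phi'(x;d)\ge0$ for all $d$. Besides the definition of the subdifferential and Fermat's rule, we use the standard descent inequality

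$$f(x+v)\le f(x)+\langle\nabla f(x),v\rangle+\frac L2\|v\|^2. \tag{1.2}$$

## 2. The method

We describe the direction first and the line search second. Given $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$ and $D_k\in M_{[\mu_{\min},\mu_{\max}]}$, the direction is

$$d_k=\arg\min_{v\in R^n}\Big\{\langle\nabla f(x_k),v\rangle+\frac{\alpha_k}2\|v\|_{D_k}^2+h(x_k+v)\Big\}. \tag{2.1}$$

The minimizer exists and is unique, since the function in braces is proper, closed and strongly convex. In [1], $\alpha_k$ is a truncated BB quotient, but only its bounds matter here. With $\tilde x_k=x_k+d_k$, the optimality condition for (2.1) is

$$w_k:=-\nabla f(x_k)-\alpha_kD_kd_k\in\partial h(\tilde x_k). \tag{2.2}$$

In particular, $x_k$ is stationary if $d_k=0$.

Put $\phi_k=\phi(x_k)$, with $\phi_k=\phi_0$ for $k<0$, and define

$$W_{k,j}=\max\{\phi_k,\dots,\phi_{k-j}\}\quad(0\le j\le M-1),\qquad W_k=W_{k,M-1}.$$

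Thus $W_k$ is the GLL maximum. A step length $\lambda$ is accepted when

$$\phi(x_k+\lambda d_k)\le R_k-\frac\gamma2\lambda\alpha_k\|d_k\|_{D_k}^2,\qquad R_k=\eta W_k+(1-\eta)\phi_k. \tag{2.3}$$

The only property of $R_k$ that we need is $\phi_k\le R_k\le W_k$.

**Algorithm 1** (the method of [1]).

- **Step 0:** Choose $x_0\in\operatorname{dom}h$, an integer $M\ge1$, $\eta\in[0,1]$, $\gamma,\rho\in(0,1)$, $0<\alpha_{\min}\le\alpha_{\max}$ and $0<\mu_{\min}\le\mu_{\max}$. Put $k=0$.
- **Step 1:** Choose $\alpha_k$ and $D_k$ within their bounds and solve (2.1). If $d_k=0$, stop.
- **Step 2:** Let $\lambda_k$ be the first of $1,\rho,\rho^2,\dots$ that satisfies (2.3).
- **Step 3:** Put $x_{k+1}=x_k+\lambda_kd_k$, increase $k$ by one and return to Step 1.

Step 2 spells out the backtracking used in [1, Lemma 3.3]. All iterates lie in the convex set $\operatorname{dom}h$.

## 3. Convergence analysis

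Set $a=\alpha_{\min}\mu_{\min}$, so that $\alpha_k\|d_k\|_{D_k}^2\ge a\|d_k\|^2$. We begin with two standard facts (compare [8, 17]), which we prove in full.

**Lemma 3.1.** *For every $\lambda\in[0,1]$,*

$$\phi(x_k+\lambda d_k)\le\phi_k-\lambda\alpha_k\|d_k\|_{D_k}^2+\frac L2\lambda^2\|d_k\|^2. \tag{3.1}$$

*Proof.* By the convexity of $h$ and (2.2),

$$h(x_k+\lambda d_k)-h(x_k)\le\lambda\big(h(\tilde x_k)-h(x_k)\big)\le\lambda\langle w_k,d_k\rangle .$$

Add (1.2) with $x=x_k$ and $v=\lambda d_k$. □

**Lemma 3.2.** *Step 2 terminates, and $\lambda_k\ge c:=\min\{1,\rho a/L\}$.*

*Proof.* If $0<\lambda\le\min\{1,a/L\}$, the right side of (3.1) is at most $\phi_k-\frac12\lambda\alpha_k\|d_k\|_{D_k}^2$, so (2.3) holds. Hence the search terminates. If $\lambda_k<1$, the rejected trial $\lambda_k/\rho$ must exceed $a/L$. □

We now prove [1, Theorem 3.1], together with the stationarity claim that accompanies it.

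**Theorem 3.1.** *Under the assumptions on (1.1), let Algorithm 1 generate infinite sequences $\{x_k\}$ and $\{d_k\}$. Then $\sum_k\|d_k\|^2<\infty$, and*

$$\lim_{k\to\infty}\|d_k\|=0,\qquad\lim_{k\to\infty}\phi(x_k)=\bar\phi$$

*for some real number $\bar\phi$. Every accumulation point of $\{x_k\}$ is stationary.*

*Proof.* Define

$$K=1+\frac L{\gamma a},\qquad V_k=\sum_{j=0}^{M-1}K^jW_{k,j}. \tag{3.2}$$

The test (2.3) gives

$$W_k-\phi_{k+1}\ge\frac{\gamma a}2\lambda_k\|d_k\|^2. \tag{3.3}$$

By (3.1), $\lambda_k\le1$ and (3.3),

$$\phi_{k+1}-\phi_k\le\frac L2\lambda_k\|d_k\|^2\le(K-1)(W_k-\phi_{k+1}), \tag{3.4}$$

that is, $K\phi_{k+1}\le\phi_k+(K-1)W_k$. Since $\phi_k\le W_{k,j}\le W_k$, we obtain

$$KW_{k+1,j+1}=\max\{K\phi_{k+1},\,KW_{k,j}\}\le W_{k,j}+(K-1)W_k\qquad(0\le j\le M-2).$$

Multiply by $K^j$ and sum over $j$; the sum is empty if $M=1$. The result is

$$V_{k+1}-\phi_{k+1}\le\big(V_k-K^{M-1}W_k\big)+\big(K^{M-1}-1\big)W_k=V_k-W_k .$$

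Together with (3.3) and Lemma 3.2, this gives

$$V_k-V_{k+1}\ \ge\ W_k-\phi_{k+1}\ \ge\ \frac{\gamma ac}2\|d_k\|^2. \tag{3.5}$$

As $\phi$ is bounded below, so is $V_k$. Therefore $V_k$ converges, $\sum_k\|d_k\|^2<\infty$, and $d_k\to0$. By (3.4) and (3.5), the sequence $\phi_k+(K-1)V_k$ is also nonincreasing and bounded below. It converges, and hence so does $\phi_k$.

Finally, let $x_k\to x^*$ along a subsequence. Along it, $\tilde x_k\to x^*$ and $w_k\to-\nabla f(x^*)$, because $d_k\to0$ and $\alpha_kD_k$ is bounded. By (2.2), $h(z)\ge h(\tilde x_k)+\langle w_k,z-\tilde x_k\rangle$ for every $z$. Passing to the limit by lower semicontinuity shows that $x^*\in\operatorname{dom}h$ and $-\nabla f(x^*)\in\partial h(x^*)$. □

**Remark 3.1.** Under a global Lipschitz bound, one could also finish from (3.4) by adapting the block estimate of [13, Proposition 5.1]. One would show that $W_k$ is monotone, iterate (3.4) across the next window, and locate the maximizer in that window. The single summation leading to (3.5) replaces these three steps.

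**Remark 3.2.** The continuity of $\phi$ invoked in [1] does not follow from the assumptions on (1.1), even on a level set. For example, take $f=0$ and $h(u,v)=u^2/v$ for $v>0$, with $h(0,0)=0$ and $h=+\infty$ elsewhere. Then $h(t,t^2)=1$ for all $t\ne0$. Theorem 3.1 covers such problems.

**Remark 3.3.** The restriction $x_0\in\operatorname{dom}h$ is harmless. Without it, $R_0=+\infty$, the unit step is accepted, and $x_k\in\operatorname{dom}h$ for $k\ge1$. Inequalities (3.3)–(3.5) then hold for $k\ge M$, which suffices.

## 4. The convex case

The text preceding the theorem in [1] also announces convergence to a global solution when $f$ is convex. For the iterates this needs a further hypothesis, since $f(x)=\log(1+e^x)$ with $h=0$ has no minimizer. The following corollary gives a precise form of the claim. Part (b) is the usual variable metric quasi-Fejér argument [18].

**Corollary 4.1.** *In Theorem 3.1, suppose also that $f$ is convex.*

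*(a) We have $\bar\phi=\phi_*$, and every accumulation point of $\{x_k\}$ minimizes $\phi$.*

*(b) If $\phi$ has a minimizer and $D_{k+1}\preceq(1+\zeta_k)D_k$ with $\zeta_k\ge0$ and $\sum_k\zeta_k<\infty$, then $\{x_k\}$ converges to a minimizer.*

*Proof.* For $z\in\operatorname{dom}h$, the convexity of $f$, (1.2) and (2.2) give

$$\phi(\tilde x_k)-\phi(z)\le\alpha_k\langle D_kd_k,z-\tilde x_k\rangle+\frac L2\|d_k\|^2. \tag{4.1}$$

(a) By the convexity of $\phi$, we have $\phi(\tilde x_k)\ge\phi_k-|\phi_{k+1}-\phi_k|/c$, so $\liminf_k\phi(\tilde x_k)\ge\bar\phi$. Square summability and the Cauchy-Schwarz inequality give

$$\|\tilde x_k-z\|\le\|x_0-z\|+\sum_{i\le k}\|d_i\|=O(\sqrt k).$$

Square summability also gives $\sqrt k\,\|d_k\|\to0$ along a subsequence. Along it the right side of (4.1) tends to zero, so $\bar\phi\le\phi(z)$ for every $z$. Thus $\bar\phi=\phi_*$. Accumulation points are stationary, and hence are minimizers.

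(b) Let $z$ be a minimizer, and put $r_k=\|x_k-z\|_{D_k}^2$ and $b=L/\alpha_{\min}$. By (4.1), $2\langle D_kd_k,\tilde x_k-z\rangle\le b\|d_k\|^2$. Therefore

$$\|x_{k+1}-z\|_{D_k}^2=r_k+2\lambda_k\langle D_kd_k,\tilde x_k-z\rangle-\lambda_k(2-\lambda_k)\|d_k\|_{D_k}^2\le r_k+b\|d_k\|^2 .$$

It follows that $r_{k+1}\le(1+\zeta_k)(r_k+b\|d_k\|^2)$. With $P=\prod_i(1+\zeta_i)<\infty$, we get

$$r_k\le P\Big(r_j+b\sum_{i\ge j}\|d_i\|^2\Big)\qquad(k\ge j).$$

Hence $\{x_k\}$ is bounded and has an accumulation point, which is a minimizer by (a). Take this point as $z$ and let $j\to\infty$ along a subsequence converging to it. Then $r_k\to0$. □

The metric condition in (b) holds under the bounds used in the experiments of [1]. These confine the eigenvalues of $D_k$ to $[1/\mu_k,\mu_k]$ with $\mu_k^2=1+1/k^2$, so one may take $\zeta_k=1/k^2$ for $k\ge1$. We make no claim about convergence of the whole sequence of iterates for arbitrary bounded metrics.

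## 5. Conclusions

For problem (1.1) with a Lipschitz gradient and an objective bounded below, the method of [1] is a descent method for the merit function (3.2). Its convergence theorem follows from the one-step inequality (3.5). Summing that inequality also gives

$$\sum_{k=0}^\infty\|d_k\|^2\le\frac{2(K^M-1)}{\gamma ac\,(K-1)}\,(\phi_0-\phi_*),$$

with a constant that grows exponentially in $M$. The decrease of $V_k$ uses only the scalar inequality $K\phi_{k+1}\le\phi_k+(K-1)W_k$, so the same merit function is available for any max-type method that satisfies it.
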